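# Preemptive Path Computation and Function Placement with Unknown Sizes: Speed Θ(√log m) for Polylog-Competitive Response Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Requests for routing and processing arrive online in a network with $m$ capacitated links and servers. The size of a request is at least one packet and is otherwise unknown until the request completes. The algorithm may split flows and change rates and routes at any time. It runs at speed $s$, and its total weighted response time is compared with that of an offline optimum of speed 1.

Let $C$ be a large constant and $c$ a small one. For $C\sqrt{\log m}\le s\le C\log m$ we give a deterministic algorithm with competitive ratio $O((\log m/s)^2\log\log m)$. For $s\le c\log m/\log\log m$, no deterministic algorithm improves on this by more than a power of $\log\log m$. For $s\le c\sqrt{\log m}$, even randomized algorithms have ratio at least $2^{\sqrt m}$.

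If every request comes with a fixed route, we obtain a constant ratio at speed $O(\sqrt{\log m}\log\log m)$, improving on the known speed $O(\log m)$. Thus computing the routes nearly squares the speed that a deterministic algorithm needs for a constant ratio.

## 1 Introduction

A network controller rarely knows how long a request will last. Even, Medina and Patt-Shamir [4] showed that this does not prevent competitive throughput, provided that requests may stand by. Their algorithm computes paths and places functions jointly, and it loses only a logarithmic factor. It makes no promise about how long requests wait.

We ask how much faster the network must be for response times to be close to optimal. The tool behind [4], exponential pricing, suggests a factor logarithmic in the network size. We show that its square root suffices for a polylogarithmic ratio.

**Our Contributions.** We study elastic requests, which may be slowed, paused, split and rerouted. Sizes are at least 1 and otherwise unknown. All bounds are independent of the number of requests and of their sizes and weights.

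1. A deterministic algorithm is $O(\log m\log\log m)$-competitive at speed $O(\sqrt{\log m})$. At higher speeds $s=O(\log m)$ its ratio is $O((\log m/s)^2\log\log m)$ (Theorem 1).
2. With fixed routes, the algorithm is $O(1)$-competitive at speed $O(\sqrt{\log m}\log\log m)$ (Theorem 2).
3. Below speed $c\sqrt{\log m}$, the ratio is at least $2^{\sqrt m}$, even with randomization, known sizes and fixed routes (Theorem 3).
4. With two routes per request and $s\le c\log m/\log\log m$, every deterministic algorithm has ratio $\Omega\big((\log m/(s\log\log m))^2\big)$ (Theorem 4).

The $\log\log m$ gaps remain open, as does the question whether randomization can beat Theorem 4.

The square root comes from a balance. Prices scaled by a factor $B$ promise the requests rates whose total load is $O(\log m/B)$. A second part of the capacity, of speed about $B$, serves the requests whose prices are highest.

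The difficulty is that a price may be high only because of requests that are about to finish, and we cannot tell which these are. We therefore let a request that has received much expensive service price itself again, ignoring recent bids. This breaks the order on which exponential pricing relies. We show that, for each resource, the damage is confined to $O(\log m)$ instants, and we repair it there.

### 1.1 Previous Work

*Online Routing.* Exponential prices for admission control are due to Awerbuch, Azar and Plotkin [1]. We use the observation of [4] that their invariant survives departures, and the rule of [2] that reroutes a request when its price has halved. Goel et al. [5] studied response times of transfers with known sizes under capacity augmentation.

*Scheduling under Packing Constraints.* Our fixed-route case is multidimensional scheduling. For $n$ jobs under general packing constraints, Im, Kulkarni and Munagala [6] showed that proportional fairness is $O(\log n)$-competitive at speed $O(\log n)$. They also showed that deterministic algorithms that do not know the sizes need speed $\Omega(\sqrt{\log n})$. They asked whether speed $O(1)$ or $O(\log m)$ gives a constant ratio with $m$ resources. Constant speed suffices under substitutes-type assumptions [3, 7], which fail in general when a request needs several resources at once.

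The closest work is [11]. It obtains a constant ratio at speed $O(\log m)$ with unknown sizes, by means of monotone prices. To our knowledge this is the best previous speed in terms of $m$. That paper also proves a speed lower bound for randomized algorithms with known sizes, unit weights and 0/1 constraints. We claim no priority for our "regular bids", which are also monotone prices, or for Theorem 3. We prove the latter because we must exclude polylogarithmic ratios, and because Theorem 4 uses its construction.

Our algorithm also uses proportional fairness [9] and max-weight allocation [10]. Speed augmentation is due to [8].

### 1.2 Advocacy of the Service Model

Unlike [4], we allow preemption. To see why, consider one link that carries $s$ unit-bandwidth requests at a time, and a deterministic algorithm that never pauses a request. One request arrives per time unit for $P$ units. The adversary gives duration $P$ to the first $s$ admitted requests, and duration 1 to all others. Nothing completes before time $P$, so the total response time is $\Omega(P^2)$. An offline schedule on a unit link postpones the long requests and pays $O(s^2P)$. Hence no amount of extra capacity bounds the ratio.

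## 2 Request Model and Service Model

### 2.1 The Physical Network

The links and servers are called *resources*. There are $m$ of them, each scaled to capacity 1. Vectors are indexed by resources and compared coordinatewise. We write $\circ$ for the coordinatewise product and $\mathbf 1$ for the all-ones vector. Logarithms are binary, and
$$L=\log(16m).$$

### 2.2 Request Model

Request $j$ has:

- an arrival time $r_j$, a weight $w_j>0$ and a size $p_j\ge1$;
- a peak rate $h_j\in(0,\infty]$;
- a nonempty polytope $\mathcal R_j\subseteq\mathbb R^m_{\ge0}\setminus\{0\}$ of *routes*.

Serving $j$ at rate $x$ along route $a$ creates the load $xa$. We put $\mu_j=\min_{a\in\mathcal R_j}\|a\|_\infty$.

**Examples.** For a processing-and-routing graph of [4], $\mathcal R_j$ is the convex hull of the load vectors of its valid realizations. This covers service chains, alternative plans and forbidden links. A request has a *fixed route* if $\mathcal R_j$ is a single point.

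### 2.3 The Elastic Service Model

**Input.** Finitely many requests arrive. At time $r_j$ the algorithm learns everything about $j$ except $p_j$. The request is *active* until the time $C_j$ at which it has received $p_j$ units of work. Its *age* at time $t$ is $t-r_j$.

**Output.** An allocation of *speed* $s$ gives each active request a rate $0\le x_j\le sh_j$ and a route $a_j\in\mathcal R_j$, such that $\sum_jx_ja_j\le s\mathbf 1$. The feasible rate vectors form a compact convex set. The sum of allocations of speeds $s$ and $s'$ is an allocation of speed $s+s'$.

**Performance Measure.** The response time of $j$ is $F_j=C_j-r_j$, and $\mathrm{ALG}=\sum_jw_jF_j$. Let $\mathrm{OPT}$ be the optimal offline cost at speed 1. The competitive ratio is the supremum of $\mathrm{ALG}/\mathrm{OPT}$.

## 3 Bids and Their Loads

Fix a parameter $A\ge1$.

**Definition (bid).** The *bid* of request $j$ at a price vector $\pi\ge0$ chooses a route $a\in\mathcal R_j$ that minimizes
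$$Aw_j\|a\|_\infty+\langle a,\pi\rangle .$$
The minimum $v$ is the *value* of the bid. Its *rate* is $\xi=w_j/v$, its *load* is $f=\xi a$, and its *deposit* is $d=(w_j/m)\mathbf 1+f\circ\pi$.

It follows directly that
$$f\le \tfrac1A\mathbf 1,\qquad \|d\|_1\le 2w_j. \tag{1}$$

Prices will be sums of earlier deposits. The next two lemmas turn this into load bounds.

Consider finitely many *items*. Item $j$ has a weight $w_j>0$ and vectors $\delta_j,d_j\ge0$ with $\|d_j\|_1\le2w_j$. The items are *compounding* under a strict partial order $\prec$ if
$$d_j\ge\frac{w_j}{m}\mathbf 1+\delta_j\circ\sum_{k\prec j}d_k\qquad\text{for all }j.$$
Every subset of a compounding set is compounding. Let $U$ be the total weight.

**Lemma 1.** *Let items $1,2,\dots$ be compounding in this linear order. There is an index $j_0$ such that the items before $j_0$ weigh less than $U/4$, and for every resource $e$,*
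$$\sum_{j>j_0}\log(1+\delta_j(e))\le L-1 .$$
*If all $\delta_j\le\mathbf 1$, then $\sum_{j\ge j_0}\delta_j\le L\mathbf 1$.*

*Proof.* Let $j_0$ be the first index at which the prefix weight reaches $U/4$. The sum $\sum_{k\le j}d_k(e)$ is at least $U/(4m)$ for $j=j_0$, and it never exceeds $2U$. Each later item $j$ multiplies it by at least $1+\delta_j(e)$. For the last claim, use $\delta\le\log(1+\delta)$ on $[0,1]$. ∎

**Lemma 2.** *Give each item a closed interval $I_j$, and let $k\prec j$ mean that $I_k$ lies strictly to the left of $I_j$. Suppose the items are compounding. After discarding items of total weight less than $U/4$, every resource $e$ has a set $Q_e$ of at most $L$ points such that*
$$\sum_{j:\ I_j\cap Q_e=\emptyset}\delta_j(e)\le L .$$

*Proof.* Let $t_0$ be the first point such that the intervals ending by $t_0$ weigh at least $U/4$. Discard the intervals that end before $t_0$.

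Fix $e$. Given $t_i$, let $t_{i+1}$ be the first point $t$ such that the intervals contained in $(t_i,t]$ have total $\delta(e)$ at least 1. Stop at $t_n$ when there is no such point.

Let $Y_i$ be the total of $d_j(e)$ over all intervals ending by $t_i$, including the discarded ones. Then $Y_0\ge U/(4m)$, $Y_{i+1}\ge2Y_i$ and $Y_n\le2U$. Hence $n+1\le L$.

Put $Q_e=\{t_0,\dots,t_n\}$. A remaining interval that avoids $Q_e$ lies in one of the $n+1$ open gaps to the right of $t_0$. Each gap has total $\delta(e)$ less than 1. ∎

## 4 The Algorithm

**Terminology.** The algorithm has two parameter settings.

| | $B$ | $g$ | $\kappa$ | $A$ |
|---|---|---|---|---|
| general routes | any value in $[1,\sqrt L]$ | $2$ | $\lceil\log(mB)\rceil$ | $10B\rho\log\rho$, where $\rho=6\kappa+9$ |
| fixed routes | $\sqrt L$ | $1+\lceil\log B\rceil$ | $1$ | $7(g+2)B$ |

In both settings $A\ge7(g+2)B$. We put
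$$K=40A,\qquad \Gamma=(g+11)L/B,\qquad \sigma=576\,\Gamma,\qquad \theta=2^{-\kappa(g-1)}/8 .$$

A *horizon* is an integer power of two, possibly smaller than 1. The *band* of a horizon $\lambda$ is $\lfloor(\log\lambda)/\kappa\rfloor$. Its *cells* are the intervals $[i\lambda,(i+1)\lambda)$ with $i\in\mathbb Z$.

### 4.1 Algorithm Operation

**State.**

- Each active request holds one *regular bid*. The sum of the deposits of these bids is $y(t)$.
- A request may also have placed *credit bids*, each with a horizon. They are divided into groups: one for each of the $g$ highest bands in which it has bid, and one for all lower bands together. In each group, the bid of smallest value is *posted*. Ties favor the earlier bid.
- The bid *in force* for $j$ is its latest credit bid, if the age of $j$ is less than the horizon of that bid. Otherwise it is the regular bid. Its value is denoted $v_j(t)$.
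- The *payment* of $j$ is $\mathrm{pay}_j(t)=\int_{r_j}^tv_jx^{E}_j$, where $x^E$ is defined below. Its *debt* is $D_j(t)=\mathrm{pay}_j(t)/(Kw_j)$.

**Actions.** Simultaneous actions are carried out one at a time.

1. *Upon arrival of $j$:* it places a regular bid at the price $By$.
2. *Upon completion of $j$:* its regular and posted bids are withdrawn.
3. *After either event:* while some active request would at least halve the value of its regular bid by bidding at the current price $By$, it replaces that bid.
4. *When $D_j$ first reaches a horizon $\lambda\ge\mu_j$, and the age of $j$ is less than $\lambda$:* it places a credit bid with horizon $\lambda$ at the price $By'+Ay''$. Here:
   - $y'$ sums the deposits of the posted credit bids that were placed at least $\lambda$ time units ago or have horizon at least $\lambda$;
   - $y''$ sums the deposits of all earlier credit bids with horizon $\lambda$ that were placed in the current cell, whether posted or not.

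**Allocation.** At all times the algorithm uses the sum of two allocations, each of speed $\sigma$.

- The *fair share* $x^F$ maximizes $\sum_jw_j\log x_j$.
- The *express share* $x^E$ maximizes $\sum_jv_j(t)x_j$.

The total speed is $2\sigma$. The bids serve only to set the values $v_j$.

The fair share completes every request. On any given input the values are bounded above and away from zero, so there are finitely many events. We will use the following property, which holds because the group of a bid only grows.

**(P)** A bid that is posted at some time has been posted ever since it was placed.

### 4.2 Analysis

Both theorems concern the elastic model of Section 2, with unknown sizes $p_j\ge1$.

**Theorem 1.** *For general routes and every $B\in[1,\sqrt L]$, the algorithm has speed $O(L/B)$ and competitive ratio $O(B^2\log L)$. In particular, it is $O(L\log L)$-competitive at speed $O(\sqrt L)$.*

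**Theorem 2.** *For fixed routes, the algorithm has speed $O(\sqrt L\log L)$ and competitive ratio at most $188$.*

Fix an optimal schedule, with rates $x_j^*(t)$, load vectors $u_j(t)$, completion times $C_j^*$ and response times $F_j^*$. Then $\sum_ju_j(t)\le\mathbf 1$.

If this schedule does $q>0$ work on $j$ during some period, then by convexity its *average route* $\frac1q\int u_j$ over that period belongs to $\mathcal R_j$. In particular, $F_j^*\ge p_j\mu_j\ge\mu_j$.

#### 4.2.1 The Total Payment

Let $\mathrm{PAY}=\sum_j\mathrm{pay}_j(C_j)$.

**Lemma 3.** $\mathrm{PAY}\le5K\cdot\mathrm{OPT}+8(g+2)B\cdot\mathrm{ALG}$.

*Proof.* Let $Y(t)$ be the sum of the following vectors:

- $2By(t)$;
- $Bd$, for each credit bid with deposit $d$, horizon $\lambda$ and posting period $[t_1,t_2]$ such that $t\in[t_1-\lambda,\ 2t_2-t_1+\lambda]$;
- $Ad$, for each credit bid with deposit $d$ such that $t$ lies in the cell where it was placed or in an adjacent cell.

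A request has at most $g+1$ posted bids at a time. Its horizons are distinct powers of two, so they sum to at most $2D_j(C_j)$. By (1),
$$
\begin{aligned}
\int\|Y\|_1&\le4B\,\mathrm{ALG}+B\Big(4(g+1)\mathrm{ALG}+\frac{8\,\mathrm{PAY}}K\Big)+\frac{12A\,\mathrm{PAY}}K\\
&\le4(g+2)B\,\mathrm{ALG}+\tfrac12\mathrm{PAY}.
\end{aligned}\tag{2}
$$

Fix $j$, and let $\lambda_0$ be the horizon in $[F_j^*,2F_j^*)$. Until its debt reaches $\lambda_0$, the request pays at most $2Kw_jF_j^*$. We claim that at every later time $t$,
$$p_jv_j(t)\le2Aw_jF_j^*+\int\langle u_j,Y\rangle. \tag{3}$$
By Action 4, at such a time either a credit bid with horizon at least $\lambda_0$ is in force, or the regular bid is in force and the age of $j$ is at least $\lambda_0$.

*The regular bid is in force.* Then $t\ge C_j^*$. Regular values never increase. So by Action 3, for every $t'\in[r_j,C_j^*]$ and every route $a$,
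$$v_j(t)\le2Aw_j\|a\|_\infty+2B\langle a,y(t')\rangle .$$
Take for $a$ the route of the optimum at time $t'$, multiply by $x_j^*(t')$ and integrate. This gives (3).

*A credit bid is in force.* Say it was placed at time $t_j$, with horizon $\lambda\ge F_j^*$ and price $\pi$. Since $t_j-r_j<\lambda$, we have $[r_j,C_j^*]\subseteq[t_j-\lambda,t_j+\lambda]$.

A bid counted in $y'$ has been posted for at least $\lambda$ time units or has horizon at least $\lambda$. In either case it contributes to $Y$ throughout $[t_j-\lambda,t_j+\lambda]$. So does every bid counted in $y''$. Thus $\pi\le Y(t')$ for all $t'\in[r_j,C_j^*]$.

Compare the chosen route with the average route $\bar a=\frac1{p_j}\int u_j$. Since $p_j\|\bar a\|_\infty\le F_j^*$, we get (3).

The request receives at most $p_j$ work, so its later payments total at most the right side of (3). Summing over $j$,
$$\mathrm{PAY}\le(2K+2A)\,\mathrm{OPT}+\int\|Y\|_1 .$$
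The lemma follows from (2). ∎

#### 4.2.2 Four Kinds of Requests

Let $z_j=p_j/F_j$ be the average rate of $j$ under the algorithm. A bid of $j$ is *fast* if its rate is at least $z_j$. Assign each request to the first of the following kinds that applies.

- *Punctual:* $F_j\le2F_j^*$.
- *Indebted:* $D_j(C_j)>F_j/8$.
- *Expensive:* the optimum does at least half of the work of $j$ at times when the bid in force is not fast.
- *Stalled:* all other requests.

**Lemma 4.** *The requests that are not stalled contribute at most $2\,\mathrm{OPT}+8\,\mathrm{PAY}/K+2\,\mathrm{PAY}/\sigma$ to $\mathrm{ALG}$.*

*Proof.* The first two terms bound the punctual and the indebted requests, by definition.

An expensive request is active whenever the optimum serves it. Restrict the optimal allocation to the expensive requests and multiply it by $\sigma$. The result is feasible for the express share, so
$$\sigma\sum_{j\text{ expensive}}\int v_jx_j^*\le\mathrm{PAY}.$$
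A bid that is not fast has value greater than $w_jF_j/p_j$. Hence each integral is at least $w_jF_j/2$. ∎

#### 4.2.3 Stalled Requests Fit in the Network

Let $j$ be stalled. It is not indebted, so its credit bids have horizons at most $F_j/8$ and are placed before age $F_j/8$.

Put $i_j=\lfloor\log(F_j/8)/\kappa\rfloor$. Call a credit bid of $j$ *mature* if its band exceeds $i_j-g$, and *early* otherwise. Its horizon satisfies
$$\lambda\le\theta F_j\ \text{ if it is early},\qquad 2^{-\kappa g}F_j/8<\lambda\le F_j/8\ \text{ if it is mature}. \tag{4}$$

Since $j$ is not expensive, at least one of the following holds. We choose one and call it the *type* of $j$.

- **R:** it holds a fast regular bid by time $C_j^*$.
- **M:** it places a fast mature bid.
- **E:** it places a fast early bid, and the optimum does at least half of its work during $[r_j,r_j+\theta F_j]$.

Indeed, if R and M fail, then the optimum does at least half of the work while fast early bids are in force. Early bids are in force only before age $\theta F_j$.

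**Lemma 5.** *Fix a time $T$. Let $S$ be the set of stalled requests whose age at $T$ lies in $[F_j/2,F_j)$. Some subset $S'\subseteq S$, with at least a third of the weight of $S$, can be served at the rates $z_j$ with load at most $\Gamma\mathbf 1$.*

*Proof.* We first select one fast bid for each $j\in S$.

- For type R, take the regular bid held at $T$. It is fast because $C_j^*\le T$.
- For type M, take a fast mature bid posted at $T$. One exists because each mature band of $j$ is a group by itself.
- For type E, take a fast early bid posted at $T$. One exists because the group of an early bid contains only early bids.

Let $f_j$ and $d_j$ be the load and deposit of the selected bid, and let $t_j$ be the time it was placed. Serving $j$ at rate $z_j$ along the route of this bid creates load at most $f_j$. We use this route unless stated otherwise.

For a selected credit bid with horizon $\lambda_j$, placed in the cell $[i\lambda_j,(i+1)\lambda_j)$, define its *window*
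$$I_j=[(i-1)\lambda_j,(i+1)\lambda_j].$$
The window contains both $t_j$ and $r_j$. Windows have two properties.

**(W1)** If $I_k$ lies strictly to the left of $I_j$, then $t_k<t_j-\lambda_j$. By (P), $d_k$ was counted in $y'$ when the bid of $j$ was placed.

**(W2)** If $q\in I_j$ and $\Delta=T-q$, then $|q-r_j|\le2\lambda_j\le F_j/4$. Hence $\frac45\Delta\le F_j\le4\Delta$.

We now treat the types separately.

*Type R.* Order the bids by placement. Each has been held ever since it was placed, so they are compounding with $\delta_j=Bf_j\le\mathbf 1$. By Lemma 1, after discarding at most a quarter of the weight, the load on each resource is at most $L/B$.

*Type E.* By (W1), Lemma 2 applies to the windows with $\delta_j=Bf_j$. After its discard, the requests whose windows avoid $Q_e$ put load at most $L/B$ on $e$.

Now consider the requests whose windows contain a given point $q$, and let $\Delta=T-q$. Serve each of them along the optimum's average route over $[r_j,r_j+\theta F_j]$. At rate $z_j$, this creates load at most
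$$\frac2{F_j}\int_{r_j}^{r_j+\theta F_j}u_j .$$
By (4) and (W2), all these periods lie in $[q-8\theta\Delta,\ q+12\theta\Delta]$. So these requests together put load at most $\frac{5}{2\Delta}\cdot20\theta\Delta=50\theta$ on each resource.

With general routes, we reroute in this way every request whose window meets $\bigcup_eQ_e$. There are at most $mL$ such points, and $\theta\le1/(8mB)$.

With fixed routes, the average route is the route of the bid. So only the points of $Q_e$ matter for $e$, and $\theta\le1/(8B)$.

In both settings the total load of type E is at most $8L/B$ per resource.

*Type M, fixed routes.* Define the *tier* of $j$ as $\lfloor\log((T-t_j)/\lambda_j)\rfloor$. We have $3F_j/8<T-t_j<F_j$. By (4), the tier lies in $\{1,\dots,g+2\}$.

Suppose that $k$ and $j$ are in the same tier, and the bid of $k$ was placed first. Then $\lambda_k>\lambda_j/2$, and so $\lambda_k\ge\lambda_j$. By (P), $d_k$ was counted in $y'$ for the bid of $j$. Each tier is therefore compounding in placement order, with $\delta_j=Bf_j$. Applying Lemma 1 to each tier gives total load at most $(g+2)L/B$.

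*Type M, general routes.* A *cohort* consists of the selected bids with one horizon that were placed in one cell. Because of the term $Ay''$, a cohort is compounding in placement order with $\delta_j=Af_j\le\mathbf 1$. Apply Lemma 1 to each cohort.

Let $w_c$, $f_c$ and $d_c$ be the total weight, load and deposit of what remains of cohort $c$. Let $I_c$ be its window. Then
$$f_c\le (L/A)\mathbf 1. \tag{5}$$

Let $Y_c$ be the sum of $d_{c'}$ over the cohorts whose windows lie strictly to the left of $I_c$. By (W1), a member $j$ of $c$ bid at a price of at least $AZ$, where $Z$ is $(B/A)Y_c$ plus the deposits of the earlier members of $c$. Adding $d_j$ raises $Z$ to at least $(\mathbf 1+Af_j)\circ Z+(w_j/m)\mathbf 1$.

We have $1+x\ge2^x$ on $[0,1]$. Hence the cohorts, ordered by their windows, are compounding for each of the two choices
$$\delta_c(e)=Bf_c(e)\qquad\text{and}\qquad\delta_c(e)=\frac BA\big(2^{Af_c(e)}-1\big). \tag{6}$$

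By (4) and (W2), the windows containing a given point have at most $\kappa g+3$ different horizons. At most three windows of each horizon contain the point. So every point lies in at most $\rho$ windows. Since they are intervals, the windows can be partitioned into $\rho$ classes of pairwise disjoint windows.

Apply Lemma 1 to each class with the second choice in (6). Call $c$ *heavy for $e$* if $Af_c(e)\ge2\log(A/B)$. In that case $\log(1+\delta_c(e))\ge Af_c(e)/2$. In each class, the first retained cohort puts load at most $L/A$ on $e$, by (5). The later heavy cohorts put load at most $2L/A$ on $e$. So all heavy cohorts together contribute at most $3\rho L/A$.

Finally, apply Lemma 2 to the retained cohorts with the first choice in (6). Those that avoid $Q_e$ contribute at most $L/B$. At most $\rho L$ cohorts meet $Q_e$, and each of them that is not heavy contributes at most $2\log(A/B)/A$. The load on $e$ is therefore at most
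$$\frac LB+\frac{\rho L}A\Big(3+2\log\frac AB\Big)\le\frac{2L}B ,$$
since $A/B=10\rho\log\rho$ and $\rho\ge15$.

Each type has undergone at most three discards, and $(3/4)^3>1/3$. The loads sum to at most $(1+8+g+2)L/B=\Gamma$. ∎

#### 4.2.4 Proof of Theorems 1 and 2

Let $W(T)$ be the weight of the active requests at time $T$, so that $\int W=\mathrm{ALG}$. Let $\Sigma$ be the contribution of the stalled requests to $\mathrm{ALG}$.

A stalled request has $z_j\le p_j/F_j^*\le h_j$. By Lemma 5, the rates $(\sigma/\Gamma)z_j$ on $S'$ are feasible at speed $\sigma$. The first-order optimality condition for the fair share gives
$$\sum_{j\in S'}w_j\frac{z_j}{x_j^F(T)}\le\frac\Gamma\sigma W(T).$$
So the requests in $S'$ with $x_j^F(T)<12z_j$ weigh at most $12(\Gamma/\sigma)W(T)$.

The weight of $S'$, integrated over $T$, is at least $\Sigma/6$. A request can have $x_j^F\ge12z_j$ for at most $F_j/12$ time units. Hence
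$$\frac\Sigma6-\frac\Sigma{12}\le\frac{12\,\Gamma}\sigma\mathrm{ALG},$$
that is, $\Sigma\le\mathrm{ALG}/4$.

We have $K\ge280(g+2)B$. Since $B\le\sqrt L$, we also have $\sigma\ge64(g+2)B$. Lemmas 3 and 4 now give
$$\mathrm{ALG}\le\Big(42+\frac{10K}\sigma\Big)\mathrm{OPT}+\frac34\mathrm{ALG}.$$
The ratio is thus at most $4(42+10K/\sigma)$.

With general routes, $\sigma=\Theta(L/B)$ and $K=O(BL\log L)$. This proves Theorem 1. With fixed routes, $\sigma=O(\sqrt L\log L)$ and $10K/\sigma<5$. This proves Theorem 2. ∎

## 5 Lower Bounds

In this section $m$ is sufficiently large, all weights are 1 and all peak rates are infinite.

**Theorem 3.** *If $1\le s\le\frac1{30}\sqrt{\log m}$, then every randomized online algorithm of speed $s$ has competitive ratio at least $2^{\sqrt m}$. This holds even with known sizes and fixed routes in $\{0,1\}^m$.*

**Theorem 4.** *Let $N=\lfloor\log m/(4\log\log m)\rfloor$ and $1\le s\le N/100$. Every deterministic online algorithm of speed $s$ that does not know the sizes has competitive ratio at least $N^2/(7200s^2)$. This holds even if each $\mathcal R_j$ is the convex hull of two routes.*

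The instances can be realized in the networks of [4]. Replace each resource by two parallel links in a long path, one of unit capacity and one of very large capacity. A route is allowed to use just one link of each pair. Two routes correspond to two branches of a processing-and-routing graph.

### 5.1 Routes That Expire

Let $N\le\frac13\log m$, and let $H,k$ be positive integers with $Hk\le4^{\sqrt m}$. The interval $[0,T)$ is the only *step* of level 0. For $i=1,\dots,N$, each step of level $i-1$ is the *parent* of $H$ consecutive *rounds* of level $i$. Each such round consists of $k$ steps of length $\tau_i$.

Reserve one resource for each level, and call the other resources *common*. For each round, draw independently:

- uniformly random subsets $R,R_1,\dots,R_k$ of the common resources;
- a uniformly random *urgent* index in $\{1,\dots,k\}$.

The first step of the round is assigned the urgent index, and it *blocks* $R$. The later steps are assigned the other indices in increasing order. A later step with index $l$ blocks $R\cap R_l$. Let $U_\varphi$ be the set of common resources blocked neither by step $\varphi$ nor by its ancestors.

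The $l$-th *route* of a round with parent $\psi$ is the 0/1 vector of $U_\psi\cap R\cap R_l$, together with the resource of its level. Routes assigned to nested steps are disjoint. The urgent route is *overdue* from the end of the first step of its round until the end of $\psi$.

**Lemma 6.** *With probability at least $31/32$, at all times every allocation of speed $s$ sends a total rate of at most $10s$ along overdue routes.*

*Proof.* Condition on the urgent indices. Fix a step $\omega$ of level $N$ and a route that is overdue during $\omega$.

A common resource lies in $U_\omega$ with probability at least $2^{-N}$. Given that it does, it lies on the route with probability $1/4$ if $\omega$ is outside the route's round. If $\omega$ is inside that round, the probability is $(1/8)/(3/4)=1/6$.

Different resources are independent, and $M=\mathbb E|U_\omega|\ge m^{2/3}/2$. By Chernoff bounds, except with probability $e^{-\Omega(m^{2/3})}$, we have $|U_\omega|\le5M/4$ and the route contains at least $M/8$ elements of $U_\omega$.

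There are $e^{O(\sqrt m\log m)}$ pairs of a step and a route. So with the stated probability, every overdue route always contains a tenth of the nonempty set $U_\omega$. Summing the capacity constraints over $U_\omega$ proves the lemma. ∎

### 5.2 Proof of Theorem 3

Take $N=\lfloor\frac13\log m\rfloor$, $k=\lceil2s\rceil$, $H=40k\cdot2^{\lceil\sqrt m\rceil}$ and $\tau_N=1$. Then $N\ge80sk$. At the start of each round of level $i$, issue one request of size $\tau_i$ on each of its $k$ routes.

Offline, serve each request in its assigned step. At most $k$ requests per level are active, so $\mathrm{OPT}\le NkT$.

The urgent requests have total size $Z=NT/k$. Nothing issued before the end of a round's first step depends on its urgent index. The level resource allows at most $s\tau_i$ work on the round's requests during that step. So the expected work done on urgent requests in their first steps is at most $Z/2$.

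By Lemma 6, the expected work done on them while they are overdue is at most $10sT+Z/32\le5Z/32$. The urgent requests in the last $H/8$ rounds of their parents have total size $Z/8$.

Hence urgent requests of expected total size at least $Z/5$ remain active for at least $H/8$ rounds. That is $Hk/8$ times their size. Thus
$$\mathbb E[\mathrm{ALG}]\ge HNT/40\ge2^{\sqrt m}NkT ,$$
and some fixed input attains this bound. ∎

### 5.3 Proof of Theorem 4

The idea is to hide a group of long requests in a knockout tournament. The groups that the algorithm probes most are eliminated and turn out to be short.

Put $G=4^N$ and $\beta=128sG/N$. On half of the resources, use the construction of Section 5.1 with $k=1$, $H=2GN$ and $\tau_N=2^N$. Fix an outcome for which Lemma 6 holds. Each step now has one route, called its *main route*.

**Side resources.** These are the tuples $(h,x_1,\dots,x_N)$, where $h\in\{1,\dots,4G\}$ is a *lane* and $x_i\in\{0,\dots,N^2\}$. There are fewer than $m/2$ of them.

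Each lane has a *pointer* $x_i(h)$ for each level $i$. It is reset to 0 at the start of every step of level $i-1$. For $x\in\{1,\dots,N^2\}$, a level-$i$ *block* of lane $h$ consists of all tuples with prefix
$$(h,x_1(h),\dots,x_{i-1}(h),x).$$
The *side route* of the block has load $\beta$ on each of these resources.

**Games.** In the first half of every step of level $i-1$, the adversary plays $G$ consecutive *games*. Each game lasts $N$ steps of length $\tau=\tau_i$.

A game starts with $2^N$ groups. They occupy distinct lanes that have had no level-$i$ winner in this parent step. Each group gets a level-$i$ block that is free in the offline schedule below.

At the start of each step, every surviving group issues one request. Its two routes are the main route of the step and the side route of the group. A request that receives $\tau$ work completes. The *score* of a request is 1 plus the work it has received.

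At the end of each step, the half of the groups with the highest total scores is eliminated. Each of their requests gets size $\min(\tau,\text{score})$. The last surviving group is the *winner*. Its requests get size $\tau$, and the level-$i$ pointer of its lane moves to its block.

These sizes agree with everything the algorithm has observed. Since the algorithm is deterministic, they define a fixed input.

In one step, the groups of the current game receive at most $s\tau$ work along main routes, because of the level resource. They receive at most $2^Ns\tau/\beta\le\tau/N$ along side routes. So their total score grows by at most $3s\tau$ per step. Each elimination at least halves it. Therefore the total score of the surviving groups is at most $6s\tau$ before an elimination, and at most $3s\tau$ after it.

**The offline schedule.** Serve each request of a winner along its main route, during the step in which it arrives. Serve an eliminated group along its side route, at rate $1/\beta$, in order of arrival, starting at its elimination. This takes at most $6s\tau\beta\le GN\tau$ time, so it ends within the parent step.

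We check that free blocks exist when a game starts. The preceding game occupies at most $2^N$ blocks. Consider a game that ended $nN\tau$ time units ago, with $n\ge1$. Its eliminated groups have total size at most $3sN\tau$, and each one still in service has size at least $nN\tau/\beta$. The number of occupied blocks of this level is therefore at most
$$2^N+\sum_{n=1}^{G}\frac{3s\beta}n\le2^N+768s^2G\le N^2G .$$
So at most $G$ lanes are full. Fewer than $G$ lanes have a winner, which leaves at least $2^N$ usable lanes.

The schedule is feasible. Main routes of nested steps are disjoint. Deeper levels use only side resources selected by the level-$i$ pointers, and these pointers never select a block that is in use at level $i$.

**The offline cost.** At each level, the surviving groups hold at most $2^N$ requests at a time. They contribute at most $N2^NT\le GT$.

After elimination, the cost is $\beta\sum_jp_jn_j$. Here $n_j$ is the number of steps from the arrival of $j$ to the elimination of its group, inclusive. Consider a unit of score gained in step $t$, by a request issued in step $t_0$ and eliminated after step $t_1$. It counts at most $(t_1-t+1)+(t-t_0)$ times in $\sum_jp_jn_j$.

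- The first terms sum to at most the total, over all game steps, of the score of the surviving groups. This is at most $3sNT$.
- A second term is at most $N$. It is nonzero only for work along an overdue main route or a side route. These terms sum to at most $N(10sT+T/2)\le11sNT$.

Hence
$$\mathrm{OPT}\le GT+14sNT\beta\le1800s^2GT .$$

**The online cost.** The winners have total size $NT/2$. Each receives at most $3s\tau$ work during its game, which is at most $3sT/2$ in all.

Now consider the time from the end of a winner's game to the end of its parent step. Its main routes are overdue, so all winners together receive at most $10sT$ along them. Its side route contains the resource $(h,x_1(h),\dots,x_N(h))$ of its lane. So all winners together receive at most $4G(s/\beta)T=NT/32$ along side routes.

Since $s\le N/100$, winner requests of total size at least $NT/4$ are unfinished when their parent steps end. Each has by then waited at least half a parent step, which is $GN$ times its size. Thus $\mathrm{ALG}\ge GN^2T/4$, and the ratio is at least $N^2/(7200s^2)$. ∎
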